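# Reverse isoperimetry for parallel sets in general norms: counterexamples and the optimal constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K\subseteq\mathbb R^d$ be an origin-symmetric convex body and let $A\subseteq K$ be a finite set containing the origin. Jog proved that the $K$-surface area of $A+K$ is at most that of $2K$ when $K$ is a Euclidean ball or a cube, and asked whether this holds for every $K$. An inequality of Nayar gives it up to a factor of $2$. We show that the answer is yes for $d=2$ and no for every $d\ge3$, and that $2$ is the smallest factor valid in all dimensions. For all large $d$, the supremum $\rho_d$ of the ratio of the two surface areas satisfies
$$2-\frac{\log_2d+4}{d}\le\rho_d\le 2-d^{-c},$$
where $c$ is an absolute constant. We also show that in each dimension $d\geq3$ the proposed inequality fails for an open dense set of bodies.

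## 1 Introduction

How much boundary can a union of translates of a convex body have, if every translate contains the origin? Such a union is star-shaped, and in the symmetric case it lies in the doubled body. Were it convex, its surface area would be at most that of the doubled body. We ask how much is gained by the lack of convexity.

**Definition 1.** Let $\mathcal K_d$ be the set of origin-symmetric convex bodies in $\mathbb R^d$. For $K\in\mathcal K_d$ and a nonempty compact set $A$, let $V_A(t)=|A+tK|$. The *$K$-surface area* of $A+K$ is the right derivative
$$S(A)=\lim_{t\downarrow1}\frac{V_A(t)-V_A(1)}{t-1}.$$

By scaling, nothing is lost in considering parallel sets of radius $1$. The $K$-surface area of $(1+R)K$ is $d(1+R)^{d-1}|K|$, which suggests the following normalization.

**Definition 2.** For $0<R\le1$, let
$$\rho(K,R)=\sup\left\{\frac{S(A)}{d(1+R)^{d-1}|K|}\ :\ A\text{ finite},\ 0\in A\subseteq RK\right\}.$$
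Put $\rho(K)=\rho(K,1)$ and $\rho_d=\sup_{K\in\mathcal K_d}\rho(K)$.

Jog [6] derived his reverse Euclidean and Gaussian isoperimetric inequalities from the local estimate $\rho(K)\le1$, which he proved for balls and cubes by two different arguments. His second open problem asks whether it holds for all $K\in\mathcal K_d$. Nayar [9] then proved the sharp global inequality $S(A)\le d|A+K|$ for every $K$, using a monotonicity result of Fradelizi and Marsiglietti [3] that goes back to Kneser [7] and Stachó [10]. Since $A+K\subseteq2K$, this gives $\rho_d\le2$. To our knowledge, nothing beyond $1\le\rho_d\le2$ was known.

Approaching the upper bound requires two things at once. The translates must fill almost all of $2K$, and their union must have almost the surface-to-volume ratio of a single translate. The $2^d$ cubes centered at the vertices of a cube meet the first requirement, but half of their boundary is hidden where they touch. They cannot be moved apart, because each must contain the origin. Our main construction uses about $\log_2d$ of the dimensions to open almost all of these contacts.

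**Result 1** (Formal statements in Theorems 1 and 2). *We have $\rho_2=1$. For every $d\ge3$, we have $\rho_d>1$ and $\rho_d\ge2-(\log_2d+4)/d$.*

Thus the factor $2$ cannot be lowered uniformly in the dimension. The examples approach it at a polynomial rate, and no construction does better than polynomial.

**Result 2** (Formal statement in Theorem 3). *There is an absolute constant $c$ such that $\rho_d\le2-d^{-c}$ for all large $d$.*

We do not determine the best exponent. The proof shows that a configuration very close to the bound would contain an approximate packing of about $2^d$ translates, centered near the vertices of a parallelepiped. This is related to the theorem of Danzer and Grünbaum [1] on antipodal sets, whose extremal cases are parallelepipeds. Gerencsér and Harangi recently proved a stability property of that packing argument in order to bound the size of acute sets [5]. Their earlier construction [4] also perturbs a cube with the help of an extra dimension. In our problem the translates may overlap arbitrarily and their number is unrestricted.

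Finally, for $d\ge3$ the bodies that satisfy the local estimate are exceptional, and moving the centers closer together does not restore it.

**Result 3** (Formal statement in Theorem 4). *Let $d\ge3$. Then $\rho(K)>1$ on an open dense subset of $\mathcal K_d$. For a Baire-generic $K$, we have $\rho(K,R)>1$ for every $R\in(0,1]$.*

Section 2 solves two low-dimensional puzzles. Section 3 gives the main construction, Section 4 proves the upper bound, and Section 5 treats generic bodies. Section 6 lists open problems.

**Notation:**

- $|\cdot|$ is volume in the appropriate dimension, $\#$ is cardinality, and $+$ is Minkowski addition.
- $\|\cdot\|$ is the norm with unit ball $K$, and $K^\circ$ is the set of linear functionals bounded by $1$ on $K$.
- $\kappa$ is the cone measure on $\partial K$, that is, the law of $U/\|U\|$ for $U$ uniform on $K$.
- For $A$ finite and $a\in A$, we write $E_a=\{u\in\partial K: a+u\in\partial(A+K)\}$.
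- Convergence of compact sets is in the Hausdorff metric.

## 2 Two puzzles in $\mathbb R^2$ and $\mathbb R^3$

Jog's solution for the disc rests on the inscribed angle theorem. The first puzzle finds a substitute for it in other normed planes. The second shows that there is none in $\mathbb R^3$.

**Planar puzzle:** Let $K\in\mathcal K_2$ have a $C^2$ boundary of positive curvature, and let $A$ be a finite subset of its interior. Show that $\sum_{a\in A}\kappa(E_a)\le2$.

**Solution:** Parametrize $\partial K$ counterclockwise by cone measure, as $u(\theta)$ with $\theta\in\mathbb R/\mathbb Z$. Then $\max_{z\in K}\det(z,u'(\theta))=\det(u(\theta),u'(\theta))=2|K|$, so the tangent vectors $u'(\theta)$ are all unit vectors of one norm.

For $0<\|x\|<2$, the set $\partial K\cap(x+K)$ is an arc containing $x/\|x\|$. Its endpoints $u(\alpha)$ and $u(\beta)$ satisfy
$$x=u(\alpha)+u(\beta).$$
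By strict convexity the arc contains no antipodal pair, so the tangent turns by less than $\pi$ along it. In particular, $\alpha$ and $\beta$ are $C^1$ functions of $x$.

The origin is interior to every translate. Hence $\partial(A+K)$ is a curve that winds once around the origin and consists of finitely many arcs $x=a+u(\theta)$. Along such an arc,
$$u'(\theta)=\frac{d\alpha}{d\theta}\,u'(\alpha)+\frac{d\beta}{d\theta}\,u'(\beta).$$
The point $u(\theta)=x-a$ lies in $x+K$, and therefore between $u(\alpha)$ and $u(\beta)$. So both coefficients are nonnegative, and by the triangle inequality their sum is at least $1$. As $x$ goes once around the origin, $\alpha$ and $\beta$ each increase by $1$. The total increase of $\theta$ over all the arcs is thus at most $2$. $\square$

**Octahedron puzzle:** Let $K$ be the unit $\ell_1$-ball in $\mathbb R^3$ and let $A=\{0,\pm e_1,\pm e_2,\pm e_3\}$. The $K$-surface area of $2K$ is $16$. Show that $S(A)=22$.

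**Solution:** Let $1\le t\le3/2$, and let $x$ be a point of $(1+t)K$ in the positive orthant. Put $\sigma=x_1+x_2+x_3$ and $w_i=\sigma-2x_i$. Then $x\in e_i+tK$ exactly when $w_i\le t-1$. In this orthant, $-e_i+tK$ is contained in $tK$. So the uncovered points are those with
$$w_1,w_2,w_3>t-1,\qquad t<w_1+w_2+w_3\le1+t,$$
and these conditions imply that $x$ has positive coordinates. The map $x\mapsto w$ has determinant $4$. Adding the eight orthants gives
$$V_A(t)=\tfrac43(1+t)^3-\tfrac13\left[(4-2t)^3-(3-2t)^3\right],$$
whose derivative at $t=1$ is $22$. $\square$

## 3 Parallel sets with almost twice the surface area

We begin with some properties of the volume function. Part (a) is due to Kneser [7] and Stachó [10]. We include the proof because it also gives the other parts.

**Proposition 1.** *Let $K\in\mathcal K_d$ and let $A$ be nonempty and compact.*

*(a) The function $s\mapsto V_A(s^{1/d})$ is concave on $(0,\infty)$. In particular $S(A)$ exists, $S(A)\le dV_A(1)$, and $V_A(t)/t^d$ is nonincreasing.*

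*(b) If $A$ is finite, then $S(A)\le d|K|\sum_{a\in A}\kappa(E_a)$.*

*(c) $S(A)$ is lower semicontinuous in the pair $(K,A)$. Hence compact sets may be allowed in Definition 2.*

*Proof.* Let $A=\{a_1,\dots,a_N\}$. Assign each point of $\mathbb R^d$ to its nearest $a_i$ in the norm $\|\cdot\|$, breaking ties by the smallest index. By the triangle inequality, the cell of $a_i$ is star-shaped about $a_i$. If $\tau_i:\partial K\to(0,\infty]$ is its radial function, then
$$V_A(t)=|K|\sum_i\int\min(t,\tau_i(u))^d\,d\kappa(u).$$
This is concave in $t^d$, and it gives $S(A)=d|K|\sum_i\kappa(\tau_i>1)$. Since $\tau_i(u)>1$ implies $u\in E_{a_i}$, we obtain (b).

If $A$ is compact and $A_n\subseteq A$ is a finite $1/n$-net, then
$$V_{A_n}(t)\le V_A(t)\le V_{A_n}(t+1/n)\le\left(1+\tfrac1{nt}\right)^dV_{A_n}(t).$$
So concavity passes to the limit, which proves (a).

If $(K_n,A_n)\to(K,A)$ and $\theta>1$, then eventually $A+(t/\theta)K\subseteq A_n+tK_n\subseteq A+\theta tK$. Thus $V_A(t)$ is continuous in $(K,A)$. By (a),
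$$S(A)=\sup_{t>1}\ d\,\frac{V_A(t)-V_A(1)}{t^d-1},$$
which is a supremum of continuous functions. This proves (c). $\square$

**Theorem 1.** *Every $K\in\mathcal K_2$ has $\rho(K)=1$.*

*Proof.* For a pair $(K,A)$ as in the planar puzzle, Proposition 1(b) gives $S(A)\le4|K|$. Such pairs are dense among all pairs with $A\subseteq K$, so Proposition 1(c) extends the bound to all of them. The choice $A=K$ gives equality. $\square$

**Theorem 2.** *For $d\ge3$ and $2\le k\le d-1$,*
$$\rho_d\ge1+\left(1-\frac kd\right)\left(1-2^{1-k}-2^{1-d}\right).$$
*In particular, $\rho_d>1$ and $\rho_d\ge2-(\log_2d+4)/d$.*

*Proof.* Let $n=d-k$ and $0<\epsilon<1/2$. Write points as $(x,y,h)\in\mathbb R^n\times\mathbb R^{k-1}\times\mathbb R$, and define
$$K=\{\|x\|_\infty+\epsilon|h|\le1,\ \ \|y\|_\infty+|h|\le1\},$$
$$A=\{0\}\cup\left(\{-1,1\}^n\times[-1,1]^{k-1}\times\{0\}\right).$$
Then $A$ is a compact subset of $K$. The term $\epsilon|h|$ opens a thin gap in each $x$-direction at every height $h\ne0$. The $y$-coordinates concentrate the volume of $2K$ at the heights $|h|\le1$ that $A+K$ can reach.

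Let $t\ge1$, $0\le h\le t$ and $w=t-\epsilon h$. The set $J=\{-1,1\}+[-w,w]$ has length $2\min(2w,1+w)$, and $J\cap[-w,w]$ has length $2\min(2w-1,w)$. The slice of $A+tK$ at height $\pm h$ is
$$\left(J^n\times(1+t-h)[-1,1]^{k-1}\right)\cup\left([-w,w]^n\times(t-h)[-1,1]^{k-1}\right).$$
Therefore
$$\frac{V_A(t)}{2^d}=\int_0^t\Big[\min(2w,1+w)^n(1+t-h)^{k-1}+\big(w^n-\min(2w-1,w)^n\big)(t-h)^{k-1}\Big]dh.\tag{1}$$

The integrand is locally Lipschitz in $t$, so we may differentiate under the integral. At $t=1$ and $h>0$ we have $w<1$, so both minima are attained strictly by their first arguments. We take the right derivative at $t=1$, and only afterwards let $\epsilon\to0$. This gives
$$\frac{S(A)}{2^d}\to2^n+\int_0^1\Big[n2^n(2-h)^{k-1}+(k-1)2^n(2-h)^{k-2}-n(1-h)^{k-1}\Big]dh=\frac{n2^d-n2^n+k2^{d-1}-n}{k}.$$
Also $|K|\to2^d/k$. Hence
$$\frac{S(A)}{d2^{d-1}|K|}\to1+\frac nd\left(1-2^{1-k}-2^{1-d}\right),$$
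and Proposition 1(c) gives the first claim. For the last claim, take $k=\lceil\log_2d\rceil$ and use $2^{1-k}\le2/d$ and $2^{1-d}\le1/d$. $\square$

**Remark 1.** The factor $2$ is also approached by bodies close to the cube, although the cube itself has $\rho=1$. For $\epsilon\le\eta<1$, replace the second constraint on $K$ by $\|y\|_\infty+\eta|h|\le1$ and $|h|\le1$. Then $(1-\eta)[-1,1]^d\subseteq K\subseteq[-1,1]^d$. Formula (1) holds with $1+t-\eta h$ and $t-\eta h$ in place of $1+t-h$ and $t-h$, and $|K|\le2^d/(\eta k)$. Keeping only the terms in which $w$ is differentiated, we find that the limiting ratio is at least
$$\frac nd\left(2-2(1-\eta/2)^k-2^{1-d}\right).$$
This tends to $2$ for $\eta=d^{-1/2}$ and $k=\lceil d^{3/4}\rceil$.

## 4 A polynomial gap below the factor two

Throughout this section we consider a sequence of dimensions $d\to\infty$, with a body $K\in\mathcal K_d$ for each, and we assume that $d$ is large. A quantity is *negligible* if it is $O(d^{-j})$ for every fixed $j$. We write $\mathrm{negl}$ for any nonnegative negligible quantity. Fixed positive powers of such a quantity, and its products with polynomials in $d$, are again negligible.

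Our aim is to rule out finite sets $A\subseteq K$ with
$$S(A)\ge(1-\eta)\,d\,|2K|,\qquad\eta>0\text{ negligible}.\tag{2}$$

The first lemma is a variant of the contraction behind Kneser's lemma, with an arbitrary order in place of distance.

**Lemma 1.** *Let $A$ be finite and totally ordered, and let $t>0$ and $0<\theta\le1$. For $x\in A+tK$, let $s_t(x)$ be the first $a\in A$ with $x\in a+tK$. Then*
$$T(x)=\theta x+(1-\theta)s_t(x)$$
*is an injection of $A+tK$ into $A+\theta tK$ that multiplies volume by $\theta^d$. Moreover, every nonempty $B\subseteq A$ satisfies*
$$dV_B(1)-S(B)\le dV_A(1)-S(A).\tag{3}$$

*Proof.* We have $T(x)\in s_t(x)+\theta tK$ and $x\in T(x)+(1-\theta)tK$. So $T(x)\in a+\theta tK$ implies $x\in a+tK$, and hence $s_{\theta t}(T(x))=s_t(x)$. It follows that $T$ is injective. It is piecewise a homothety of ratio $\theta$, which gives the claim about volume.

Now order $A$ so that $B$ comes first, and take $t>1$ and $\theta=1/t$. Then $T$ maps $(A+tK)\setminus(B+tK)$ into $(A+K)\setminus(B+K)$. Thus
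$$V_A(t)-V_B(t)\le t^d\,(V_A(1)-V_B(1)),$$
and differentiating at $t=1$ gives (3). $\square$

We use this to extract an approximate packing.

**Proposition 2.** *If a finite set $A\subseteq K$ satisfies (2), then some $A'\subseteq A$ satisfies*
$$\#A'\le(1+\mathrm{negl})2^d\qquad\text{and}\qquad|A'+K|\ge(1-\mathrm{negl})|2K|.\tag{4}$$

*Proof.* By (2) and Proposition 1(a),
$$(1-\eta)|2K|\le S(A)/d\le V_A(1)\le|2K|.$$
Let $\theta=2^{-1/d}$, so that $1-\theta\ge1/(2d)$. Concavity gives
$$V_A(\theta)\le V_A(1)-\frac{S(A)}{2d}\le\frac{V_A(1)}2+\frac\eta2|2K|.$$

Fix $f\in K^\circ$. Apply Lemma 1 with $t=1$ twice, ordering $A$ by decreasing and by increasing values of $f$. Call the resulting maps $s,T$ and $s',T'$. The images of $T$ and $T'$ lie in $A+\theta K$ and have volume $V_A(1)/2$, so their symmetric difference has volume at most $\eta|2K|$. Since $|f|\le2$ on $2K$, comparing the integrals of $f$ over the two images yields
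$$\frac{1-\theta}{2}\int_{A+K}\big(f(s(x))-f(s'(x))\big)\,dx\le2\eta|2K|.$$
The integrand is the oscillation of $f$ on $A\cap(x+K)$. By Auerbach's lemma, there are $f_1,\dots,f_d\in K^\circ$ with $\|z\|\le\sum_i|f_i(z)|$ for all $z$. With diameters measured in $\|\cdot\|$, we obtain
$$\int_{A+K}\operatorname{diam}\big(A\cap(x+K)\big)\,dx\le8d^2\eta|2K|.$$
Put $\beta=\eta^{1/4}$, and let $N$ be the set of $x\in A+K$ for which this diameter is at least $\beta$. Then $|N|\le8d^2\beta^3|2K|$.

Let $A_1\subseteq A$ be a maximal set with pairwise distances at least $\beta$, and put $K_a=a+(1-\beta)K$ for $a\in A_1$. These bodies cover $A+(1-2\beta)K$, whose volume is at least $(1-2\beta)^dV_A(1)\ge(1-\mathrm{negl})|2K|$. Let $O$ be the set of points lying in at least two of them. Then $O+\beta K\subseteq N$.

We now use the isoperimetric inequality for convex bodies [2, 8]. It states that if a convex body of Euclidean diameter $\Delta$ is partitioned into measurable sets $L_1,L_2,L_3$, with $L_1$ and $L_2$ at Euclidean distance at least $\delta$, then $|L_3|\ge(\delta/\Delta)\min(|L_1|,|L_2|)$. By John's theorem we may assume $\|z\|\le\|z\|_2\le\sqrt d\,\|z\|$. Applying the inequality in $K_a$ gives
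$$|(K_a\setminus O)\cap N|\ge\frac{\beta}{2\sqrt d}\min\big(|K_a\cap O|,\,|K_a\setminus N|\big).$$

Let $A'=\{a\in A_1:|K_a\cap O|\le\beta|K_a|\}$. For $a\in A_1\setminus A'$, the minimum above is at least $\beta|K_a\setminus N|$. The sets $K_a\setminus O$ are disjoint, so
$$\sum_{a\in A_1\setminus A'}|K_a\setminus N|\le2\sqrt d\,\beta^{-2}|N|\le16d^{5/2}\beta|2K|.$$
Thus the bodies $K_a$ with $a\notin A'$ cover only a negligible proportion of $2K$, which proves the second part of (4). The same disjointness gives $\#A'\,(1-\beta)^{d+1}|K|\le|2K|$, which proves the first. $\square$

Next we locate the centers of such a packing.

**Proposition 3.** *Let $A'\subseteq K$ satisfy (4). In suitable linear coordinates,*
$$\|x\|_\infty\le\|x\|\le2d^2\|x\|_\infty\qquad\text{for all }x,\tag{5}$$
*and there is a subset $A''=\{a_z:z\in Z\}$ of $A'$, indexed by some $Z\subseteq\{-1,1\}^d$, such that*
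$$\max_{z\in Z}\|a_z-z\|_\infty\le\mathrm{negl}\qquad\text{and}\qquad|A''+K|\ge(1-\mathrm{negl})|2K|.\tag{6}$$

*Proof.* Let $X$ and $U$ be independent and uniform on $A'$ and $K$, respectively. The density of $X+U$ is at least $1/(\#A'\,|K|)$ on $A'+K$. By (4), its law is within total variation distance $\gamma^2$ of the uniform law on $2K$, for some negligible $\gamma>0$. Hence
$$\mathbb P(\|X+U\|>2-\gamma)\ge1-(1-\gamma/2)^d-\gamma^2\ge(1-\mathrm{negl})\,d\gamma/2.$$
Write $U=\tau Y$, where $Y\sim\kappa$ and $\tau=\|U\|$ are independent. The event above implies both $\tau>1-\gamma$, which has probability at most $d\gamma$, and the independent event
$$\mathcal E=\{\|X+Y\|>2-2\gamma\}.$$
So $\mathbb P(\mathcal E)\ge1/2-\mathrm{negl}$.

Let $f_u\in K^\circ$ be the derivative of the norm at $u$, which exists for $\kappa$-almost every $u$. We claim that
$$\mathbb E|f_Y(X)|\ge1-\mathrm{negl}.\tag{7}$$

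For $z\in K$, put $g(u)=\|u+z\|-\|u\|$ and
$$D_z(u)=g(u)-g(u-z)=\|u+z\|+\|u-z\|-2\|u\|\ge0.$$
The set $K\cap(K-z)$ contains a translate of $(1-\|z\|/2)K$, so the densities of $U$ and $U-z$ differ by at most $d\|z\|$ in $L^1$. As $|g|\le\|z\|$, we get $\mathbb ED_z(U)\le d\|z\|^2$. Convexity in $z$ gives $D_z(\tau Y)=\tau D_{z/\tau}(Y)\ge D_z(Y)$. Therefore $\mathbb ED_z(Y)\le d\|z\|^2$ as well.

Take $\theta=\sqrt\gamma$. On $\mathcal E$ we have $\|Y+\theta X\|>1+\theta-2\gamma$, and so
$$\theta f_Y(X)\ge1-\|Y-\theta X\|>\theta-2\gamma-D_{\theta X}(Y).$$
It follows that $\mathbb E\max(f_Y(X),0)\ge\mathbb P(\mathcal E)-(d+2)\sqrt\gamma$. The functional $f_Y$ is symmetrically distributed and independent of $X$, so (7) follows.

By (7) and Markov's inequality, there is a negligible $\epsilon>0$ such that $f_Y$ lies in the compact set
$$G=\{f\in K^\circ:\mathbb E|f(X)|\ge1-\epsilon\}$$
with probability at least $1-\epsilon$. The divergence theorem gives $\mathbb E[f_Y(x)Y]=x/d$ for every $x$. Hence $\|x\|/d\le\max_{f\in G}|f(x)|+\epsilon\|x\|$, and so $\|x\|\le2d\max_{f\in G}|f(x)|$.

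In particular, $G$ spans the dual space. Choose $d$ elements of $G$ whose determinant has the largest absolute value, and use them as coordinates. By Cramer's rule, every $f\in G$ has coefficients in $[-1,1]$ in this basis. This proves (5).

In these coordinates, $\mathbb E\sum_i(1-|X_i|)\le d\epsilon$. So all but a proportion $d\sqrt\epsilon$ of the points of $A'$ are within $\ell_\infty$-distance $\sqrt\epsilon$ of $\{-1,1\}^d$. By (4), the set $B$ of these points has $|B+K|\ge(1-\mathrm{negl})|2K|$. Form $A''$ by keeping one point of $B$ near each vertex that occurs. With $\zeta=4d^2\sqrt\epsilon$, we have $A''+K\supseteq B+(1-\zeta)K$. The latter set has volume at least $(1-\zeta)^d|B+K|$, which proves (6). $\square$

It remains to show that convexity forces many of these translates to touch along large pieces of boundary. We need a fact about large subsets of the discrete cube.

**Lemma 2.** *Suppose that $\Omega\subseteq\{-1,1\}^m$ omits a proportion $q<1/2$ of the vertices, and let $Q=\operatorname{conv}(\Omega\cup-\Omega)$. Then $|Q|\ge(1-2mq)2^m$ and $Q\supseteq m^{-1}[-1,1]^m$.*

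*Proof.* Choose $2m$ independent uniform points $p_i,p_i'$ on $\mathbb R/\mathbb Z$. Let $v_i(t)$ equal $1$ on the arc $[p_i,p_i')$ and $-1$ elsewhere. Then $\int v(t)\,dt$ is uniform on $[-1,1]^m$, and it is a convex combination of the $2m$ vertices $v(p_i),v(p_i')$. The vertex $v(p_i)$ is uniform among those with $i$th coordinate $1$, and $v(p_i')$ among those with $i$th coordinate $-1$. So the expected number of these vertices outside $\Omega$ is $2mq$, which proves the volume bound.

For each $i$, the set $\Omega$ contains two vertices that differ only in coordinate $i$. Hence $\pm e_i\in Q$, which gives the inclusion. $\square$

**Proposition 4.** *If $K$ and $A''\subseteq K$ satisfy (5) and (6), then $S(A'')\le\left(1-\frac1{80d^4}\right)d\,|2K|$.*

*Proof.* By (6), $\#Z\ge(1-\mathrm{negl})2^d$. Let $\epsilon$ be a negligible upper bound for all $\|a_z-z\|_\infty$. The set
$$\Omega_0=\{\omega\in\{-1,1\}^{d-1}:(1,\omega),(-1,\omega)\in Z\}$$
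omits a negligible proportion of the vertices. For $\omega\in\Omega_0$, write $a_{(\pm1,\omega)}=m_\omega\pm b_\omega$. Then $b_\omega$ and $m_\omega$ are within $\ell_\infty$-distance $\epsilon$ of $e_1$ and $(0,\omega)$, respectively. By the symmetry of $K$, we have $b_\omega\pm m_\omega\in K$.

Let $\Omega'$ consist of the $\lceil2^{d-1}/(10d)\rceil$ elements of $\Omega_0$ with the smallest values of $\|b_\omega\|$. Put
$$\Omega=\Omega_0\setminus\Omega',\qquad P=\operatorname{conv}\{\pm m_\omega:\omega\in\Omega\},\qquad\theta=6d\epsilon.$$
We shall prove that
$$b_{\omega'}+(1-3\theta)P\subseteq K\qquad\text{for every }\omega'\in\Omega'.\tag{8}$$

*Projections of $P$.* By Lemma 2, the set $Q=\operatorname{conv}(\Omega\cup-\Omega)$ has volume at least $\frac34\,2^{d-1}$ and contains $d^{-1}[-1,1]^{d-1}$. For $\|b-e_1\|_\infty\le\epsilon$, let $\pi_b$ be the projection along $b$ onto $\{x_1=0\}$. Then $\|\pi_bm_\omega-\omega\|_\infty\le2\epsilon$, so $Q\subseteq\pi_bP+2d\epsilon Q$. Comparing support functions gives
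$$\pi_bP\supseteq(1-2d\epsilon)Q\supseteq(2d)^{-1}[-1,1]^{d-1}.\tag{9}$$
For $\omega,\omega'\in\Omega_0$ we have $\|\pi_{b_\omega}b_{\omega'}\|_\infty\le3\epsilon$. By (9), we can therefore write
$$b_{\omega'}=\lambda b_\omega+\xi,\qquad\xi\in\theta P,\qquad|\lambda-1|\le\theta,\tag{10}$$
where the bound on $\lambda$ comes from the first coordinate.

*Proof of (8).* Let $\mu=\min_{\omega\in\Omega}\|b_\omega\|$. For $f\in K^\circ$, put $M(f)=\max_{\omega\in\Omega}(1-f(b_\omega))$. The definition of $\mu$ and the inclusions $b_\omega\pm m_\omega\in K$ give
$$M(f)\ge1-\mu\ge0\qquad\text{and}\qquad\max_P|f|\le M(f).$$
Choose $g_\omega\in K^\circ$ with $g_\omega(b_\omega)=\|b_\omega\|$, and let $M^*=\max_{\omega\in\Omega}M(g_\omega)$. For $\omega,\omega'\in\Omega$, two applications of (10) give
$$g_\omega(b_{\omega'})\ge\lambda\|b_\omega\|-\theta M^*\ge g_{\omega'}(\lambda b_\omega)-\theta M^*\ge\mu-2\theta M^*.$$
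Thus $M^*\le1-\mu+2\theta M^*$, and so $M^*\le2(1-\mu)$.

Now fix $\omega'\in\Omega'$ and $f\in K^\circ$. Choose $\omega\in\Omega$ attaining $M(f)$, and take $\lambda,\xi$ from (10). By the choice of $\Omega'$,
$$\|b_\omega\|\ge\|b_{\omega'}\|\ge g_\omega(b_{\omega'})\ge\lambda\|b_\omega\|-\theta M^*.$$
Hence $(\lambda-1)\|b_\omega\|\le2\theta(1-\mu)\le2\theta M(f)$. We deduce that
$$(\lambda-1)f(b_\omega)\le2\theta M(f).$$
This is immediate if $\lambda\ge1$. If $\lambda<1$, the left side is at most $\theta$, and it is positive only when $f(b_\omega)<0$, in which case $M(f)>1$. Consequently,
$$1-f(b_{\omega'})=M(f)-(\lambda-1)f(b_\omega)-f(\xi)\ge(1-3\theta)M(f)\ge(1-3\theta)\max_Pf.$$
Since $f\in K^\circ$ was arbitrary, (8) holds.

*The hidden boundary.* Let $\omega'\in\Omega'$ and $a^\pm=a_{(\pm1,\omega')}$. By (8) and symmetry, the convex set $I=(a^++K)\cap(a^-+K)$ contains $m_{\omega'}+(1-3\theta)P$. By (9), its projection along $e_1$ has volume at least $2^{d-2}$.

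By (5), $|K|\le2^d$, and $K$ contains a segment of length $d^{-2}$ parallel to $e_1$. For $t\ge1$, it follows that
$$|(a^++tK)\cap(a^-+tK)|\ge|I+(t-1)K|\ge|I|+(t-1)\frac{|K|}{4d^2}.$$
Hence $S(\{a^+,a^-\})\le2d|K|-|K|/(4d^2)$.

The function $S$ is subadditive under unions, because the shell $(B+tK)\setminus(B+K)$ of a union $B$ is covered by the shells of its parts. Splitting $A''$ into these pairs and single points gives
$$S(A'')\le d2^d|K|-\frac{2^{d-1}}{10d}\cdot\frac{|K|}{4d^2}=\left(1-\frac1{80d^4}\right)d\,|2K|.\qquad\square$$

**Theorem 3.** *There are absolute constants $c$ and $d_0$ such that $\rho_d\le2-d^{-c}$ for all $d\ge d_0$.*

*Proof.* Otherwise, for every $j$ there is a dimension $d\ge j$ with $\rho_d>2-d^{-j}$. This gives a sequence of bodies $K$ and finite sets $A\subseteq K$ satisfying (2). Let $A''\subseteq A$ be given by Propositions 2 and 3. By (3), (2) and (6),
$$S(A'')\ge d|A''+K|-\eta d|2K|\ge(1-\mathrm{negl})\,d\,|2K|.$$
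This contradicts Proposition 4. $\square$

## 5 Generic bodies fail at every scale

We now show that an excess of surface area can be produced by an arbitrarily small piece of $\partial K$. Let $d\ge3$, and consider the wedge
$$W=\{(x,y,h)\in\mathbb R\times\mathbb R^{d-2}\times\mathbb R:\ |x|\le h+\tfrac12,\ \ \|y\|_\infty\le h\}.$$
We call $h$ the height.

**Proposition 5.** *Let $K\in\mathcal K_d$, $0<R\le1$ and $H\ge9/R$. Suppose that, in some affine coordinates, $W\cap\{h\le H\}\subseteq K\subseteq W$ and the center $o$ of $K$ has height at least $H$. Then $\rho(K,R)>1$.*

*Proof.* We work in the given coordinates. The ratio in Definition 2 is unchanged by linear maps, and by translating $K$ by $v$ and $A$ by $Rv$. So we need a compact set $A$ with $Ro\in A\subseteq RK$. Take
$$A=A_0\cup(RK\cap\{h\ge3\}),\qquad A_0=\{(\pm(1+R/2),y,1):\|y\|_\infty\le1\}.$$

Let $1\le t\le2$. Every $z\in(R+t)K$ of height at least $H$ lies in $A+tK$, because $Rz/(R+t)\in A$. Below height $H$, the bodies $tK$ and $(R+t)K$ agree with $tW$ and $(R+t)W$. No point of height less than $1$ is covered. At a height $h\in[1,H]$, the set $A_0+tK$ covers all of $(R+t)K$ except the points with
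$$|x|<g-h,\qquad\text{where }g=2-(t-R)/2\in(1,2].$$
The other points of $A$ cover nothing below height $3$. Therefore
$$V_A(t)=(R+t)^d|K|-2^{d-1}\int_0^1\left(h+\frac{R+t}2\right)h^{d-2}\,dh-2^{d-1}\int_1^g(g-h)h^{d-2}\,dh.$$
Differentiating at $t=1$ gives
$$S(A)=d(1+R)^{d-1}|K|+\frac{2^{d-2}}{d-1}\left[\left(\frac{3+R}2\right)^{d-1}-2\right].$$
The bracket is positive because $d\ge3$. $\square$

**Theorem 4.** *Let $d\ge3$ and $0<R_0\le1$. The set of $K\in\mathcal K_d$ such that $\rho(K,R)>1$ for all $R\in[R_0,1]$ is open and dense. Consequently, the bodies with $\rho(K,R)>1$ for all $R\in(0,1]$ form a dense $G_\delta$ set.*

*Proof.* Suppose $(K_n,R_n)\to(K,R)$ and $0\in A\subseteq RK$. Then $\theta_nA\subseteq R_nK_n$ for suitable $\theta_n\to1$. By Proposition 1(c), $\rho$ is therefore lower semicontinuous in $(K,R)$. Openness follows from the compactness of $[R_0,1]$.

For density, fix $K_0\in\mathcal K_d$ and $0<\zeta<1/2$, and put $H=9/R_0$. Choose $p\in\partial K_0$ and $f\in K_0^\circ$ with $f(p)=1$, and a linear isomorphism $L:\mathbb R^{d-1}\to\ker f$. Let $q=(1-\zeta)p$. For $s>0$, give the point
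$$q+sL(x,y)-s^2hp$$
the coordinates $(x,y,h)$, and let $W$ be the wedge in these coordinates.

As $s\to0$, the set $W\cap\{h\le H\}$ shrinks to $q$, which is interior to $K_0$. The points of $K_0\cap\{f\le1-2\zeta\}$ have $h\ge\zeta/s^2$ and $(x,y)=O(1/s)$. For small $s$, they therefore lie in $W$ and have height at least $H$. These points include $(1-2\zeta)K_0$ and a fixed neighborhood of $-q$.

Let $W'$ be the reflection of $W$ in the center of $K_0$, and put $K=K_0\cap W\cap W'$. For small $s$, this body belongs to $\mathcal K_d$ and satisfies the hypotheses of Proposition 5 for every $R\in[R_0,1]$. Also $(1-2\zeta)K_0\subseteq K\subseteq K_0$, which proves density. The last claim follows from Baire's theorem, since $\mathcal K_d$ is locally compact. $\square$

## 6 Conclusion and open problems

The local estimate for balls and cubes extends to every normed plane. In each higher dimension it fails for an open dense set of norms, and the best constant valid in all dimensions is $2$. Our two bounds on the rate of convergence do not match.

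**Open Problem 1.** Is $2-\rho_d$ of order $(\log d)/d$?

The octahedron gives $\rho_3\ge11/8$, but we know the exact value in no dimension above two.

**Open Problem 2.** What is $\rho_3$?

For $R<1$, Nayar's inequality gives $\rho(K,R)\le1+R$, and Theorem 4 shows that the constant $1$ is not valid in general. The construction of Section 3 relies on translates that barely touch, so it does not settle this range.

**Open Problem 3.** For fixed $R<1$, what is the supremum of $\rho(K,R)$ over all dimensions and all bodies?
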